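# The Limits of Fact-Checking: Persuasion against an Investigator with Limited Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm seeks a consumer's support with a prosocial message, and an investigator holds imperfect evidence about the firm. Publishing that evidence can make the firm less authentic. We ask how far any reporting policy can restrain the firm. Both parties commit to how they communicate, the report cannot depend on the realized message, and the consumer's decision is binary.

We answer this question for every finite information structure, with arbitrary correlation between what the firm and the investigator know. The lowest profit to which the firm can be held is the value of an explicit linear program over one-dimensional scores, and the firm can guarantee this profit with a score of its own. If the firm knows the consumer's nonzero gain from support and the evidence rules out no type, an optimal investigator score exists. A nearly optimal one can then be computed in time polynomial in the input size, the inverse accuracy, and the ratio of the consumer's largest to smallest stake.

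In the latter case the value also bounds deception and consumer surplus, and we give conditions under which the bounds are attained. For the two-type, two-signal technology of Desai and Liu (2025), we find the consumer-optimal policy at every prior, with the firm's ties broken in the consumer's favor. It either publishes the evidence or issues a graded report that never changes the consumer's decision.

## 1 Introduction

Companies that speak out on social causes are scrutinized by journalists, rating agencies and automated fact-checkers. These investigators seldom have proof. Their evidence usually makes a company's commitment to a cause only more or less likely. The company, in turn, knows that it will be checked and plans its messages accordingly.

Desai and Liu (2025) show that this planning can defeat the purpose of the check. A firm in their model may keep its messages credible enough to survive a negative verdict, which they call *self-sufficiency*. It may instead send many more inauthentic messages and count on an occasional positive verdict, which they call *complementarity*. A more accurate investigator can move the firm from the first strategy to the second.

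Their investigator publishes one binary signal as it stands. An actual investigator can choose a rating scale, combine findings, or withhold some of them. So when fact-checking fails, it is unclear whether the evidence is too weak or is badly reported. To tell these explanations apart, one must know the most that *any* reporting policy can achieve with given evidence.

This is a difficult problem once firms and findings come in many kinds. Each player chooses among all garblings of their information, and the consumer's response is discontinuous in both choices. Even evaluating a single reporting policy requires solving a persuasion problem that can be NP-hard. We show that the problem of finding the best policy is nevertheless linear.

### 1.1 Overview of Model and Results

A sender observes a type and an investigator observes evidence. Both take finitely many values and have an arbitrary joint distribution. Each player commits to a garbling of their own observation. A receiver sees both outputs and decides whether to support the sender. The receiver's gain from support may depend on the type and the evidence in any way, and the sender's profit is the probability of support.

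Our main result, Proposition 1, determines the lowest profit $V$ to which the investigator can hold the sender. Consider an auxiliary game in which the sender names a number $k$ and the investigator names a number $l$, each from $\lceil\varepsilon^{-2}\rceil$ possibilities. The sender's payoff is

$$\Pr(k\le l)+\frac1\varepsilon\,\mathbb E\big[u\cdot\mathbf 1\{k=l\}\big],\tag{1}$$

where $u$ is the receiver's gain from support. This game has no receiver and no updating of beliefs. We prove that its value converges to $V$ as $\varepsilon\to0$, and we identify a pair of linear programs whose common value is exactly $V$. The order in which the two players commit does not affect $V$.

The remaining results concern an *informed sender*, who knows the receiver's nonzero gain and faces evidence that rules out no type. Proposition 2 shows that an optimal investigator score exists, that the receiver responds to it with a cutoff rule, and that (1) approximates $V$ at an explicit rate.

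Proposition 3 turns $V$ into bounds on deception and consumer surplus. With the sender's ties broken in the receiver's favor, the bounds are attained if the investigator may condition on the sender's announced strategy. No conditioning is needed if there is one good type, it is sufficiently rare, and all bad types are equally harmful. Propositions 4 and 5 give closed forms for two types.

### 1.2 Relationship with the Literature

We use the Bayesian persuasion framework of Kamenica and Gentzkow (2011). Kolotilin (2018), Ederer and Min (2022), and Desai and Liu (2025) show that outside information or lie detection can have non-monotone effects on persuasion. We optimize over all ways of reporting a given body of evidence.

The closest work is on robust persuasion. Dworczak and Pavan (2022) study an adversary who can reveal the state. Hu and Weng (2021) restrict the private beliefs that the adversary can give the receiver. They treat full and vanishing ambiguity in general, and solve the intermediate case in an example with two states and two actions. Bounded beliefs over two states correspond to binary evidence in our model. Proposition 1 covers any finite number of types, any finite evidence, and an imperfectly informed sender.

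Our game is also one of competing persuaders. When each can reveal the whole state, zero-sum competition typically yields full revelation (Gentzkow and Kamenica, 2017; Ravindran and Cui, 2022). When each controls only part of it, Koessler, Laclau and Tomala (2022) study existence of equilibrium. Explicit solutions are known for independent scalar qualities (Boleslavsky and Cotton, 2018; Au and Kawai, 2020) and for correlated binary qualities (Au and Kawai, 2021). Best replies are NP-hard in general (Dughmi and Xu, 2017; Hossain et al., 2024). To our knowledge, the linear characterization of the binary-action zero-sum game with arbitrary finite information is new.

We borrow three ideas. Bounding a persuader's payoff by prices on types is standard (Dworczak and Kolotilin, 2024). Using ordered messages to obtain linear bounds on both sides of a max-min problem is inspired by Brooks and Du (2024), who study robust mechanism design. In the two-type case, our policy adapts the equal-profit construction of Roesler and Szentes (2017), and the sender's randomization parallels the random price of Du (2018).

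Section 2 sets out the model and Section 3 solves it. Section 4 derives the consequences for consumers, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model

### 2.1 Sender and Messages

The sender observes a type $i\in I$ and the investigator observes evidence $j\in J$. Both sets are finite. The pair $(i,j)$ has probability $P_{ij}\ge0$. We write $P$ for this matrix, $P_i$ for its row sums and $P^j$ for its column sums.

A *strategy* of the sender is a $\sigma$-finite measure space of messages together with a measurable map $m\mapsto x(m)\in\mathbb R_+^I$ satisfying $\int x_i(m)\,dm\le1$. Here $x_i$ is the density of type $i$'s message. With the remaining probability the sender stays silent and receives no support.

### 2.2 Investigator

A *policy* of the investigator is a $\sigma$-finite measure space of reports together with a measurable map $s\mapsto y(s)\in\mathbb R_+^J$ satisfying $\int y_j(s)\,ds=1$. Here $y_j$ is the density of the report given evidence $j$. The message and the report are drawn independently given $(i,j)$.

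### 2.3 Receiver

Given $(i,j)$, the receiver's expected gain from supporting the sender is $u_{ij}\in\mathbb R$. Let $U_{ij}=P_{ij}u_{ij}$ and $\bar u=\max_{i,j}|u_{ij}|$. The receiver knows $x$ and $y$, updates by Bayes' rule, and supports when indifferent. Support therefore occurs exactly when $x(m)^\top Uy(s)\ge0$, and the sender's profit is

$$\Pi(x,y)=\iint x(m)^\top Py(s)\;\mathbf 1\{x(m)^\top Uy(s)\ge0\}\,dm\,ds.$$

In the baseline model of Desai and Liu, the type and the evidence are binary. The gain is $1+v$ for the good type and $-(1-v)$ for the bad type, where $v$ is the receiver's self-signaling incentive. Their sender has one message and their investigator publishes $j$.

### 2.4 Game Structure

In Stage 1 the investigator commits to $y$. In Stage 2 the sender commits to $x$. In Stage 3 the type, evidence, message and report are drawn, and in Stage 4 the receiver acts. We seek

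$$V=\inf_y\,\sup_x\,\Pi(x,y).$$

Proposition 1 needs no further assumption. The later results use the following one.

**Assumption 1 (Informed Sender).** *All $P_{ij}$ are positive, $u_{ij}=u_i\ne0$ depends only on the type, and both signs occur.*

Under Assumption 1, a type is *good* if $u_i>0$ and *bad* otherwise. We write $\rho$ for the probability of a good type. This is the profit of a fully authentic sender, who speaks exactly when good.

## 3 Analysis

### 3.1 Investigator's Strategy

A *score policy* reports a number $z\in[0,\infty]$. Given evidence $j$, the score has a Lebesgue density $y_j(z)$ on $[0,\infty)$, and any remaining probability is placed on $\infty$. Let $\bar Y_j(z)=1-\int_0^z y_j$ be the probability of a score of at least $z$. Consider the following linear program in a score policy $y$ and a vector $a\in\mathbb R^I$:

$$\text{minimize }\sum_i a_i\quad\text{subject to}\quad P\,\bar Y(z)+U\,y(z)\le a\ \text{ for almost every }z\in[0,\infty).\tag{A}$$

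A message is described by its vector $\xi\in\mathbb R^I_+$ of likelihoods. Its contribution to profit is

$$\pi_y(\xi)=\int \xi^\top Py(s)\,\mathbf 1\{\xi^\top Uy(s)\ge0\}\,ds.$$

**Lemma 1.** *If $(y,a)$ is feasible for (A), then $a\ge0$ and $\pi_y(\xi)\le a^\top\xi$ for every $\xi\ge0$. Hence $\Pi(x,y)\le\sum_ia_i$ for every strategy $x$. If $\pi_y(\xi)=a^\top\xi$, there is a cutoff such that, almost surely after this message, the receiver supports exactly when the score is at least the cutoff.*

The constraint says that a message cannot be both too common and persuasive at a low score. If its probability of meeting a score of at least $z$ exceeds $a^\top\xi$, the receiver rejects it at score $z$.

### 3.2 Sender's Strategy

A *score strategy* uses messages in $[0,\infty)$. It is given by sub-probability distributions $X_i$, where $X_i(z)$ is the probability that type $i$ sends a message in $[0,z]$. The reference measure is $dm=\sum_i dX_i$. The sender's linear program, in $X$ and $b\in\mathbb R^J$, is

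$$\text{maximize }\sum_j b_j\quad\text{subject to}\quad P^\top X(z)\,dz+U^\top dX(z)\ge b\,dz.\tag{B}$$

The constraint is a componentwise inequality of measures on bounded subsets of $[0,\infty)$. A report with likelihood vector $\eta\in\mathbb R_+^J$ contributes

$$\pi^X(\eta)=\int x(m)^\top P\eta\,\mathbf 1\{x(m)^\top U\eta\ge0\}\,dm$$

to profit, where $x=dX/dm$.

**Lemma 2.** *If $(X,b)$ is feasible for (B), then $\pi^X(\eta)\ge b^\top\eta$ for every $\eta\ge0$. Hence $\Pi(X,y)\ge\sum_jb_j$ for every policy $y$.*

### 3.3 The Value of Investigation

Each lemma gives a guarantee against all choices of the opponent, including those that are not scores. Our main result is that the two guarantees coincide.

For $\varepsilon>0$, let $N=\lceil\varepsilon^{-2}\rceil$. Let $\Gamma_\varepsilon$ be the zero-sum game in which the sender observes $i$ and chooses $k$, the investigator observes $j$ and chooses $l$, both from $\{0,\dots,N-1\}$, and the sender's payoff is (1). Its value $V_\varepsilon$ is that of a linear program with $O((|I|+|J|)N)$ variables and constraints.

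**Proposition 1 (The Limit of Fact-Checking).** *For all finite $I$ and $J$, every joint distribution $P$, and all gains $u$,*

$$V=\max_x\,\inf_y\,\Pi(x,y)=\operatorname{val}(\mathrm A)=\operatorname{val}(\mathrm B)=\lim_{\varepsilon\to0}V_\varepsilon .$$

*Program (B) has a solution, and every solution guarantees the sender $V$ against all policies. Score policies hold the sender arbitrarily close to $V$. Moreover,*

$$V-\bar u\varepsilon\ \le\ V_\varepsilon\ \le\ V(u+\varepsilon)+\bar u\varepsilon,\tag{2}$$

*where $V(u+\varepsilon)$ denotes the value when every gain is raised by $\varepsilon$.*

To see why one game governs both sides, fix a rating scale for the investigator. Label each message by the lowest rating $k$ at which it is supported. Support then requires $k\le l$, and the receiver's expected gain on $\{k=l\}$ is nonnegative. So (1) overstates the sender's profit.

Now fix a scale for the sender, and label each report by the lowest message $l$ that it defeats. Support is then certain when $k<l$, and the receiver's expected gain on $\{k=l\}$ is nonpositive. Apart from the probability of a tie, (1) now understates the sender's profit. The same bilinear expression thus bounds profit from both sides, and the minimax theorem applies to it. The proof shows that ties and the ends of the scales do not matter in the limit.

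The argument requires no ordering of types or evidence. It also covers a sender who values support at $w_{ij}>0$: replace $P_{ij}$ by a normalization of $P_{ij}w_{ij}$, and $u_{ij}$ by $u_{ij}/w_{ij}$.

**Proposition 2 (Optimal Scores).** *Suppose Assumption 1 holds, and let $\delta=\min_i|u_i|$.*

*(i) Program (A) has a solution. Any solutions of (A) and (B) form a saddle point of $\Pi$. In every best reply to a solution of (A), the receiver uses a cutoff rule after almost every message.*

*(ii) $V>\rho$.*

*(iii) For $\varepsilon<\delta$, we have $|V_\varepsilon-V|\le(\bar u+2/\delta)\varepsilon$. An optimal investigator strategy in $\Gamma_\varepsilon$, used as an $N$-point rating scale, holds the sender to $V+2(\bar u+1/\delta)\varepsilon$.*

By part (ii), no policy makes full authenticity optimal. The difference $V-\rho$ is the return to inauthenticity that the evidence cannot remove.

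Rescaling $u$ leaves $\Pi$ unchanged, so we may take $\bar u=1$ in part (iii). A policy within $\alpha$ of optimal is therefore computable in time polynomial in the input size, $1/\alpha$ and $\bar u/\delta$.

## 4 Authenticity and Consumer Surplus

Assumption 1 holds throughout this section. Define *deception* $D$ as the probability that the sender is bad and is supported. Define *consumer surplus* as $W=\mathbb E[u\cdot\mathbf 1\{\text{support}\}]$. Let

$$R(V)=\max\Big\{\sum_iP_iu_ir_i:\ r\in[0,1]^I,\ \sum_iP_ir_i\ge V\Big\}$$

be the surplus from supporting the best fraction $V$ of senders.

We also consider *contingent rules*, under which the investigator commits to a policy for each strategy that the sender might announce. A fixed policy is a special case. An outcome is *attained* if it arises under some best reply of the sender.

**Proposition 3 (Bounds for Consumers).**

*(i) Under every contingent rule, every best reply satisfies $D\ge V-\rho$ and $W\le R(V)$.*

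*(ii) Some contingent rule attains both bounds.*

*(iii) Suppose there is a single good type $g$, all bad types have the same gain, and $P_{ij}|u_i|>P_{gj}u_g$ for every bad $i$ and every $j$. Then every solution of (A), used as a fixed policy, attains both bounds. The corresponding best reply has one message, which the good type always sends and the receiver supports with probability one.*

Part (iii) allows many kinds of bad firm, each leaving a different trail of evidence. The optimal report still does not change the receiver's decision. It works by making additional inauthentic messages unprofitable. In this environment, self-sufficiency is the outcome that a consumer-minded investigator would choose to induce.

### 4.1 Two Types

Let $I=\{0,1\}$, $u_1=1+v$ and $u_0=-(1-v)$, with $0\le v<1$. Evidence $j$ has probability $p_j$ under the good type and $q_j$ under the bad type, and the two distributions differ. Define

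$$\kappa=\frac{1-v}{2},\qquad \gamma=\frac{1+v}{1-v},\qquad t_0=\frac{1-\rho}{\gamma\rho},\qquad \ell=\min_j\frac{p_j}{q_j},\qquad h=\max_j\frac{p_j}{q_j},$$

$$C(t)=\sum_j(p_j-tq_j)^+,\qquad Q_\lambda(t)=1+\gamma\lambda-(1+\gamma)\lambda^{1-\kappa}t^{\kappa}.$$

Let $\lambda^*$ be the smallest $\lambda\in[\ell,1]$ such that $Q_\lambda(t)\le C(t)$ for all $t\ge\lambda$. Let $t^*$ be the smallest $t\ge\lambda^*$ with $Q_{\lambda^*}(t)=C(t)$, and let $\bar t$ be the zero of $Q_{\lambda^*}$. The proof below shows that these exist and that $t^*\le h$. Write $L$ for the likelihood ratio of a report, good type to bad type.

**Proposition 4 (Graded Reports).** *There is a policy, the* graded policy, *under which $L\in[\lambda^*,\bar t\,]$ and*

$$\Pr(L\ge t\mid\text{bad})=(\lambda^*/t)^{(1+v)/2}\qquad\text{for }\lambda^*\le t\le\bar t.$$

*If $t_0\ge t^*$, then $V=\rho(1+\gamma\lambda^*)$ and the graded policy attains both bounds of Proposition 3. In the corresponding best reply, the good type always sends a single message, the bad type sends it with probability $\lambda^*/t_0$, and it is always supported.*

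Under the bad type, the optimal report has a truncated Pareto distribution. Its exponent depends only on the self-signaling incentive, while the evidence affects only its endpoints.

### 4.2 Two Types and Binary Evidence

Now let the evidence be favorable with probability $p$ under the good type and $q$ under the bad type, where $0<q<p<1$. Then $\ell=(1-p)/(1-q)$ and $h=p/q$. Let $\lambda^\circ$ be the unique root in $(0,1)$ of

$$\kappa+(1-\kappa)\lambda=\lambda^{1-\kappa}h^\kappa.$$

**Proposition 5 (Consumer-Optimal Investigation).** *With two types and binary evidence, $\lambda^*=\max\{\ell,\lambda^\circ\}$. For every $\rho\in(0,1)$, the highest consumer surplus attained by a fixed policy is*

$$\rho(1+v)\max\{1-\lambda^*,\ C(t_0)\}.$$

*If $t_0\ge(p-1+\lambda^*)/q$, it is attained by the graded policy with a message that is always supported. Otherwise it is attained by publishing the evidence.*

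For example, take $p=0.9$, $q=0.1$, $v=0$ and $\rho=0.1$. Then $t_0=9$ and $\lambda^*=1/9$.

| Policy | Bad type's messaging rate | Sender's profit | Share of full-information surplus |
|---|---|---|---|
| No investigation | $1/9$ | $1/5$ | $0$ |
| Publish the evidence | $1$ | $9/50$ | $0$ |
| Graded policy | $1/81$ | $1/9$ | $8/9$ |

Publishing the evidence multiplies inauthentic messages by nine, because one favorable verdict can rescue a message that every firm sends. The graded policy never issues so strong an endorsement. With the same evidence, it divides inauthentic messages by nine.

## 5 Summary and Conclusions

With finite information and a binary decision, the contest between a persuader and an investigator reduces to a linear program. One-dimensional scores achieve its value exactly for the sender. They achieve it arbitrarily closely for the investigator, and exactly under Assumption 1.

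**External Investigation.** Better evidence can always be garbled into worse evidence, so it cannot raise $V$. When a more accurate investigator increases the sender's profit, the cause is the way the evidence is reported. Under Assumption 1, the evidence itself is responsible only for the return $V-\rho$.

**Limitations and Future Research.** The reduction uses a single Bayesian receiver with two actions, commitment by both players, and reports that do not depend on the realized message. The attainment results in Section 4 select among the sender's best replies. We have not found the consumer-optimal *fixed* policy for every information structure. Outside the cases in Propositions 3(iii), 4 and 5, $R(V)$ is only an upper bound for that problem.

## Appendix: Proofs

**Proof of Lemma 1.** Average the constraint of (A) over $[0,T]$ and let $T\to\infty$. Since $y$ is integrable, we obtain $a\ge P\bar Y(\infty)\ge0$.

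Fix $\xi\ge0$ and put $K(z)=\xi^\top P\bar Y(z)$. This function is continuous and nonincreasing on $[0,\infty]$, and $K(\infty)\le a^\top\xi$. Let $z_0$ be the smallest point of $[0,\infty]$ with $K(z_0)\le a^\top\xi$. For almost every $z<z_0$,

$$\xi^\top Uy(z)\le a^\top\xi-K(z)<0.$$

So the message is supported only at scores of at least $z_0$, and $\pi_y(\xi)\le K(z_0)\le a^\top\xi$. If $\pi_y(\xi)=a^\top\xi$, then $\pi_y(\xi)=K(z_0)$, so the message is almost surely supported at those scores. Finally,

$$\Pi(x,y)=\int\pi_y(x(m))\,dm\le\sum_ia_i\int x_i\,dm\le\sum_ia_i.\qquad\square$$

**Proof of Lemma 2.** Fix $\eta\ge0$ and put $H(z)=X(z)^\top P\eta$. Let $\nu$ be the finite signed measure with density $x(m)^\top U\eta$ with respect to $dm$. The constraint of (B) gives

$$\nu(dz)\ge\big(b^\top\eta-H(z)\big)\,dz.$$

Averaging over $[0,T]$ and letting $T\to\infty$ yields $H(\infty)\ge b^\top\eta$. Since $H$ is nondecreasing and right-continuous, there is a smallest $z_0\in[0,\infty]$ with $H(z_0)\ge b^\top\eta$.

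On $[0,z_0]\cap[0,\infty)$, the right side of the display is a nonnegative measure. Hence so is $\nu$, and $x(m)^\top U\eta\ge0$ for $dm$-almost every message in that set, including any atom at $z_0$. Thus $\pi^X(\eta)\ge H(z_0)\ge b^\top\eta$. Setting $\eta=y(s)$ and integrating over reports gives $\Pi(X,y)\ge\sum_jb_j$. $\square$

**Proof of Proposition 1.** Lemmas 1 and 2 give

$$\operatorname{val}(\mathrm B)\le\sup_x\inf_y\Pi\le V\le\operatorname{val}(\mathrm A).\tag{3}$$

The payoff in $\Gamma_\varepsilon$ is bilinear in the two players' behavior strategies. By the minimax theorem there are optimal strategies $\sigma_i(k)$ and $\tau_j(l)$. Define

$$a_i^\varepsilon=\max_k\sum_j\Big[P_{ij}\sum_{l\ge k}\tau_j(l)+\frac{U_{ij}\tau_j(k)}\varepsilon\Big],\qquad b_j^\varepsilon=\min_l\sum_i\Big[P_{ij}\sum_{k\le l}\sigma_i(k)+\frac{U_{ij}\sigma_i(l)}\varepsilon\Big].$$

Best replies can be chosen separately for each observation, so $\sum_ia_i^\varepsilon=V_\varepsilon=\sum_jb_j^\varepsilon$. Compare the maximum and the minimum with the average over all $N$ choices. Since $1/(N\varepsilon)\le\varepsilon$,

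$$a_i^\varepsilon\ge-\bar u\varepsilon P_i,\qquad b_j^\varepsilon\le(1+\bar u\varepsilon)P^j.\tag{4}$$

*Step 1: a feasible point of (A).* Set $y_j(z)=\tau_j(k)/\varepsilon$ on the cell $[k\varepsilon,(k+1)\varepsilon)$, and $y=0$ from $N\varepsilon$ onward. Put $a_i=a_i^\varepsilon+\bar u\varepsilon P_i$.

On cell $k$ we have $\bar Y_j(z)\le\sum_{l\ge k}\tau_j(l)$, so $P\bar Y+Uy\le a^\varepsilon\le a$. For $z\ge N\varepsilon$ the left side is zero, and $a\ge0$ by (4). Hence $(y,a)$ is feasible and

$$\operatorname{val}(\mathrm A)\le\sum_ia_i=V_\varepsilon+\bar u\varepsilon.\tag{5}$$

*Step 2: a feasible point of (B) for the gains $u+\varepsilon$.* Let $X_i^\varepsilon$ have Lebesgue density $\dot X^\varepsilon_i=\sigma_i(l)/\varepsilon$ on cell $l$. Put $\beta_j^\varepsilon=b_j^\varepsilon-\bar u\varepsilon P^j$. On cell $l$,

$$X_i^\varepsilon(z)+\varepsilon\dot X_i^\varepsilon(z)\ge\sum_{k\le l}\sigma_i(k).$$

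Therefore

$$P^\top X^\varepsilon(z)\,dz+(U+\varepsilon P)^\top dX^\varepsilon(z)\ge\beta^\varepsilon dz\tag{6}$$

on $[0,N\varepsilon)$. For $z\ge N\varepsilon$, the $j$th component of the left side is $P^jdz$, and $\beta_j^\varepsilon\le P^j$ by (4). So (6) holds on all of $[0,\infty)$.

Since $\sum_j\beta_j^\varepsilon=V_\varepsilon-\bar u\varepsilon$, applying (3) to the gains $u+\varepsilon$ gives the upper bound in (2). The lower bound follows from (3) and (5).

*Step 3: the limit.* For $\varepsilon\le1$ the vectors $\beta^\varepsilon$ are bounded, because $\beta_j^\varepsilon\le P^j$ and, by (4), $\sum_j\beta_j^\varepsilon\ge-2\bar u\varepsilon$. Choose $\varepsilon_n\to0$ along which $V_{\varepsilon_n}\to\limsup_{\varepsilon\to0}V_\varepsilon$ and $\beta^{\varepsilon_n}\to b$.

By Helly's selection theorem, we may assume that each $X_i^{\varepsilon_n}$ converges vaguely on $[0,\infty)$ to a sub-probability distribution $X_i$. The distribution functions then converge almost everywhere.

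Integrate (6) against a continuous $\psi\ge0$ with compact support in $[0,\infty)$. The first term converges by dominated convergence and the second by vague convergence. In the limit,

$$\int\psi\,P^\top X\,dz+\int\psi\,U^\top dX\ge b\int\psi\,dz.$$

So $(X,b)$ is feasible for (B). By (5),

$$\operatorname{val}(\mathrm B)\ge\sum_jb_j=\limsup_{\varepsilon\to0} V_\varepsilon\ge\liminf_{\varepsilon\to0} V_\varepsilon\ge\operatorname{val}(\mathrm A).$$

Together with (3), this makes all these quantities equal and shows that $(X,b)$ solves (B). The two guarantees follow from Lemmas 1 and 2. $\square$

**Proof of Proposition 2.** (i) Take a minimizing sequence $(y^n,a^n)$ for (A). The vectors $a^n$ are nonnegative with bounded sums, so we may assume $a^n\to a$. For a good type $g$, every term in row $g$ of the constraint is nonnegative. Hence $y_j^n\le a_g^n/U_{gj}$ almost everywhere.

A subsequence of $y^n$ therefore converges weak-* in $L^\infty[0,\infty)$ to some $y\ge0$. Then $\bar Y^n(z)\to\bar Y(z)\ge0$ for each finite $z$, so $y$ defines a score policy. Integrating the constraint over any bounded measurable set and passing to the limit shows that $(y,a)$ is feasible, and so it is optimal.

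The saddle-point property follows from Lemmas 1 and 2. A best reply $x$ to a solution of (A) earns $V=\sum_ia_i$. Hence $\pi_y(x(m))=a^\top x(m)$ for almost every $m$, and Lemma 1 gives the cutoff rule.

(ii) Let all good types send one message, and let each bad type send it with probability $c>0$. For small $c$, its likelihood vector $\xi$ satisfies $\xi^\top U>0$ in every component, because all $P_{ij}>0$. The message is supported after every report and earns $\rho+c(1-\rho)$.

(iii) Given a strategy $x$, define

$$x_i'=\frac{\delta}{\delta+\varepsilon}\cdot\frac{u_i+\varepsilon}{u_i}\,x_i.$$

Then $\frac{\delta-\varepsilon}{\delta+\varepsilon}x\le x'\le x$, so $x'$ is a strategy. Also $x'^\top Uy=\frac{\delta}{\delta+\varepsilon}\,x^\top(U+\varepsilon P)y$. Thus $x'$ under the gains $u$ induces the same decisions as $x$ under $u+\varepsilon$, and its profit is lower by at most $2\varepsilon/\delta$.

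It follows that $V(u+\varepsilon)\le V+2\varepsilon/\delta$, and (2) gives the first bound. The policy in Step 1 conveys the same information as $\tau$ and holds the sender to $V_\varepsilon+\bar u\varepsilon$. This gives the second bound. $\square$

**Proof of Proposition 3.** (i) A solution of (B) earns at least $V$ whichever policy the rule assigns to it. So in a best reply, the probabilities $r_i$ with which the types are supported satisfy $\sum_iP_ir_i\ge V$. This gives $W\le R(V)$. Good types contribute at most $\rho$ to the sum, so $D\ge V-\rho$.

(ii) Since $V>\rho$, the maximum defining $R(V)$ is achieved by a vector $r^*$ that includes all good types and then adds bad types in decreasing order of $u_i$ until $\sum_iP_ir_i^*=V$. Also $R(V)\ge0$, because the saddle-point outcome has support probability $V$ and nonnegative surplus.

Let the investigator issue an uninformative report if the sender announces a single message with probabilities $r^*$, and use a solution of (A) otherwise. That message is supported because $R(V)\ge0$. It earns $V$, and no other strategy earns more.

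(iii) Let $(y,a)$ solve (A) and $(X,b)$ solve (B). Since $\Pi(X,y)=V$, the bounds of Lemmas 1 and 2 hold with equality for almost every message and report. Therefore

$$b^\top y(s)=\pi^X(y(s))\ge0\ \text{ for almost every }s,\qquad a^\top X(z)\le\sum_iP_iX_i(z)\ \text{ for every }z.\tag{7}$$

Integrating the constraint of (B) over $[0,z]$ and using the monotonicity of $X$ gives

$$(U+zP)^\top X(z)\ge zb.\tag{8}$$

Because $\sum_jb_j=V>0$, this implies $X(z)\ne0$ for all $z>0$. Let $\xi$ be a limit point of $X(z)/\sum_iX_i(z)$ as $z\downarrow0$. By (7) and (8), $\xi^\top Uy(s)\ge0$ for almost every $s$. So $\xi$ is supported with probability one, and (7) gives

$$\pi_y(\xi)=\sum_iP_i\xi_i\ge a^\top\xi.$$

By hypothesis there is $c<1$ with $P_{gj}u_g\le cP_{ij}|u_i|$ for all bad $i$ and all $j$. A message vector $\zeta$ that is supported after some report with $y(s)\neq0$ must therefore satisfy $\zeta_i\le c\zeta_g$ for every bad $i$. Applying Lemma 1 to the messages of $X$ that earn positive profit gives

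$$V\le a_g+c\sum_{i\ne g}a_i.$$

As $V=\sum_ia_i$ and $a\ge0$, we conclude that $a_g=V$.

The same restriction applies to $\xi$, so $\xi_g>0$. Rescale so that $\xi_g=1$. Then $\xi\le1$, so $\xi$ is a one-message strategy. It earns at least $a^\top\xi\ge V$ and is therefore a best reply. The good type is always supported, so $D=V-\rho$. All bad types have the same gain, so $W=R(V)$. $\square$

**Proof of Proposition 4.** *Payoffs.* Write $\Pr_0$ and $\mathbb E_0$ for probability and expectation under the bad type, and $\Pr_1$ for probability under the good type. For a policy $y$, let $C_y(t)=\mathbb E_0(L-t)^+$. We always have $L\in[\ell,h]$ and $C_y(t)\ge1-t$.

We use Blackwell's (1953) theorem for two states. It says that a distribution on $[0,\infty)$ with mean one is the $\Pr_0$-distribution of $L$ for some policy if and only if $\mathbb E_0(L-t)^+\le C(t)$ for all $t\ge0$.

A message sent only by the bad type is never supported. Give any other message $\xi$ the index $t=t_0\xi_0/\xi_1$. It is supported exactly when $L\ge t$. It contributes $\rho(1+v)\xi_1C_y(t)$ to surplus and $\rho\xi_1\phi(t)$ to profit, where

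$$\phi(t)={\Pr}_1(L\ge t)+\gamma t\,{\Pr}_0(L\ge t)=C_y(t)+\frac t\kappa\,{\Pr}_0(L\ge t).\tag{9}$$

Here we used $1+\gamma=1/\kappa$. Strategies in which the good type is never silent correspond to distributions of $t$, under the good type, with $\mathbb E\,t\le t_0$. Profit is then $\rho\,\mathbb E\,\phi(t)$.

*The constants.* The function $Q_\lambda$ is convex and strictly decreasing to $-\infty$, with

$$Q_\lambda(\lambda)=1-\lambda,\qquad -Q_\lambda'(t)=(\lambda/t)^{1-\kappa}.$$

The set defining $\lambda^*$ is closed and contains $1$, so $\lambda^*$ exists. If $\lambda^*=\ell$, then $t^*=\ell$, because $C(\ell)=1-\ell$.

If $\lambda^*>\ell$, then $C(\lambda^*)>1-\lambda^*$. Suppose $Q_{\lambda^*}<C$ throughout $[\lambda^*,h]$. By continuity, $Q_\lambda<C$ on $[\lambda,h]$ for a slightly smaller $\lambda$. The inequality extends beyond $h$, where $C=0$ and $Q_\lambda$ decreases. This contradicts the minimality of $\lambda^*$, so $t^*\in(\lambda^*,h]$. In both cases $\lambda^*<1$, and hence $\bar t>\lambda^*$.

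*The graded policy.* For the stated distribution, $\mathbb E_0(L-t)^+$ equals $1-t$ on $[0,\lambda^*]$, equals $Q_{\lambda^*}(t)$ on $[\lambda^*,\bar t\,]$, and is zero afterward. The distribution thus has mean one and satisfies Blackwell's condition.

By (9), $\phi$ equals $1+\gamma t$, $1+\gamma\lambda^*$ and $0$ on these three ranges. So no strategy earns more than $\rho(1+\gamma\lambda^*)$. Whenever $t_0\ge\lambda^*$, the single message with $t=\lambda^*$ is a best reply. It is always supported and yields $W=\rho(1+v)(1-\lambda^*)$.

*The sender's guarantee.* We exhibit a distribution $\mu$ on $[\lambda^*,t^*]$ such that

$$\int\phi\,d\mu\ge1+\gamma\lambda^*\quad\text{for every policy.}\tag{10}$$

If $\lambda^*=\ell$, take the point mass at $\ell$, whose message is always supported. Otherwise let $\mu$ have density proportional to $t^{-1-\kappa}$. The function $C_y$ is Lipschitz, with $C_y'(t)=-\Pr_0(L\ge t)$ almost everywhere. So (9) gives $\kappa t^{-1-\kappa}\phi(t)=-\big(t^{-\kappa}C_y(t)\big)'$, and

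$$\begin{aligned}\kappa\int_{\lambda^*}^{t^*}t^{-1-\kappa}\phi(t)\,dt&=(\lambda^*)^{-\kappa}C_y(\lambda^*)-(t^*)^{-\kappa}C_y(t^*)\\&\ge(\lambda^*)^{-\kappa}Q_{\lambda^*}(\lambda^*)-(t^*)^{-\kappa}Q_{\lambda^*}(t^*)\\&=(1+\gamma\lambda^*)\,\kappa\int_{\lambda^*}^{t^*}t^{-1-\kappa}dt.\end{aligned}$$

The inequality uses $C_y(\lambda^*)\ge1-\lambda^*$ and $C_y(t^*)\le C(t^*)$. This proves (10).

If $t_0\ge t^*$, then $\mu$ is a strategy, so $V=\rho(1+\gamma\lambda^*)$. The best reply found above earns $V$ with the good type always supported. It therefore attains both bounds. $\square$

**Proof of Proposition 5.** With binary evidence, $C(t)=p-qt$ on $[\ell,h]$ and $C=0$ beyond $h$. For $\lambda\in[\ell,1]$, the function $Q_\lambda$ is convex and decreasing, and $Q_\lambda(\lambda)\le C(\lambda)$. So $Q_\lambda\le C$ on $[\lambda,\infty)$ if and only if $Q_\lambda(h)\le0$. Now

$$\kappa Q_\lambda(h)=\kappa+(1-\kappa)\lambda-\lambda^{1-\kappa}h^\kappa$$

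decreases strictly on $[0,1]$ from $\kappa>0$ to $1-h^\kappa<0$. Hence $\lambda^*=\max\{\ell,\lambda^\circ\}$.

*Upper bound.* Fix a policy and a best reply. The good type is never silent, since revealing the type would win support. There are two cases.

Suppose $\mathbb E\,t<t_0$. Then $\mathbb E\,\phi=\sup\phi$, since otherwise a small probability could be moved to a better index. By (10), $\Pi\ge\rho(1+\gamma\lambda^*)$. Therefore

$$W=2\Pr(\text{good and supported})-(1-v)\Pi\le\rho(1+v)(1-\lambda^*).$$

Suppose instead that $\mathbb E\,t=t_0$. If almost every message is supported with probability one, then $W=\rho(1+v)(1-t_0)\le\rho(1+v)C(t_0)$.

Otherwise $\phi(t)<1+\gamma t$ on a set of messages with positive probability. Indices below $\ell$ must then have probability zero. If they did not, the sender could merge them with a small fraction of that set into one message with index at most $\ell$. There $\phi(t)=1+\gamma t$, so profit would rise strictly. Indices above $h$ also have probability zero, since they give $\phi=0<\phi(0)$. Thus $t\in[\ell,h]$ almost surely. As $C$ is affine on this interval,

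$$W=\rho(1+v)\,\mathbb E\,C_y(t)\le\rho(1+v)\,\mathbb E\,C(t)=\rho(1+v)C(t_0).$$

*Attainment.* Since $0<1-\lambda^*\le C(\ell)$, we have $1-\lambda^*\ge C(t_0)$ exactly when $t_0\ge(p-1+\lambda^*)/q$. In that case $t_0\ge\lambda^*$, because $C(t_0)\ge1-t_0$. By the proof of Proposition 4, the graded policy then attains $\rho(1+v)(1-\lambda^*)$.

In the other case, publish the evidence, so that $C_y=C$. A best reply exists because $\phi$ is upper semicontinuous and indices can be restricted to $[0,h]$. Since $C$ is convex and nonincreasing, any best reply has $\mathbb E\,C(t)\ge C(\mathbb E\,t)\ge C(t_0)$. It therefore attains the upper bound. $\square$
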